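\documentclass[10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]
\newtheorem{assum}{Assumption}[section]
\newtheorem{example}{Example}
\newcommand{\E}{\mathrm{E}}

\title{Asymptotically Optimal Transaction Packaging with a Dynamic Mempool in High-throughput Blockchains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a high-throughput blockchain, miners cannot see the most recent blocks, so they waste capacity on duplicate transactions. We study this problem in continuous time, with small miners and Poisson block arrivals. Orders arrive over time, latencies differ across regions, and each region sees only part of the mempool. We give a budget-balanced fee mechanism that needs no knowledge of demand. On a fixed horizon, as the block rate grows, every equilibrium comes arbitrarily close in welfare to the best packaging protocol, even one with obedient miners who know all present and future demand. The result assumes that traders have independent types and do not observe the mempool, that nobody colludes, and that the time slot and region of a block are verifiable.

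For a common latency and Poisson orders at load $\rho$, we find the trade-off between throughput and waiting. Under every protocol, the mean wait $W$, measured in latencies, satisfies $\rho(1+W)\ln(1+1/W)\le1$. This bound is attained as the block rate grows, and it gives $W\sim 1/(2(1-\rho))$ as $\rho\to1$. The usual rule, which pays a fixed fee to the earliest block, instead forces $W\ge(1-o(1))/(1-\rho)$ in every equilibrium, whatever the traders bid.
\end{abstract}

\section{Introduction}

This paper asks how well a high-throughput blockchain can use its blocks when orders arrive over time, and whether self-interested miners and traders can be led to do that well.

Such a blockchain produces many blocks during one network latency. A miner does not know what the latest blocks contain, so one order may be packaged several times. \citet{lqc} model this as a two-period game with a fixed mempool and compute a symmetric equilibrium. Their aim is an efficient market with high throughput and short waits. They leave three directions open: a mempool that changes over time, miners who see only part of it, and unequal latencies.

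The first direction changes the nature of the problem. When an order can wait, duplicates can be made rare by packaging it with small probability and trying again after the outcome is known. Capacity is then saved at the cost of delay. The right balance depends on how urgent the order is, which only its trader knows. We obtain three results.

\begin{itemize}
\item \textbf{An optimal mechanism.} Cut time into short epochs. An order names a gas price for each epoch and region, and pays it only if exactly one block of that epoch and region contains the order. On a fixed horizon and for a large block rate, every equilibrium is nearly optimal among \emph{all} protocols that respect the latencies (Theorem~\ref{thm:main}). The model includes all three open directions, and both miners and traders are strategic. We assume independent types, bids made without seeing the mempool, no collusion, and verifiable epochs and regions.

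\item \textbf{Throughput and waiting.} With a common latency and Poisson orders, a protocol with mean wait $W$ can serve at most the fraction
\[
\frac{1}{(1+W)\ln(1+1/W)}
\]
of its capacity. The bound holds for every block rate and block size, and it is attained as the block rate grows (Theorem~\ref{thm:frontier}).

\item \textbf{The cost of paying the earliest block.} In the same setting, suppose that each order has one gas price, paid to the earliest block containing it. As the load tends to one, the mean wait in every equilibrium is asymptotically at least twice the bound just stated. No choice of gas prices avoids this (Theorem~\ref{thm:two}).
\end{itemize}

The mechanism comes from a modeling step of \citet{lqc}. They describe the rule that pays the earliest block, but represent it by a payoff that rewards a block only when no other block contains the order. Over time these two rules behave differently. Our mechanism adopts their payoff as the actual fee rule, so that each epoch is exactly their game.

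Two facts then drive the proof. First, in a large market a trader's expected fee equals a common price times the expected number of copies of her order. She therefore pays for the duplicates that her urgency causes. Second, from the viewpoint of one order, every adaptive protocol is dominated by a lottery over fixed packaging plans. A trader can buy the best such plan with her bids.

\subsection{Literature Review}

One strand of work studies miners' choices when fees are given. \citet{lsz} derived symmetric equilibria of the one-shot game. \citet{mr} compute such equilibria for two fee rules, and also list repeated play and unequal latencies as open. \citet{saraf} study, for one round, the rule that charges an order only when it is included once. That rule is an extreme case of the conditional tips of \citet{fox}. \citet{ck} showed that exclusive rewards maximize coverage in a one-shot dispersal game. Neither this payment rule nor its one-round equilibrium is new here.

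A second strand adds strategic traders. For one round, \citet{ghr} guarantee a $1-1/e$ fraction of the optimal welfare. \citet{mb} show that charging for every copy is efficient in a large one-round market, where users can route an order to one of a fixed set of proposers. In that setting they find inefficient equilibria under exclusive rewards. Our setting differs because nobody knows who will mine, so duplicates cannot be removed by routing. \citet{hlm} study waiting costs on a single chain, where there are no duplicates. Our way of summing deviation utilities and revenue is standard; see \citet{st} and, for large markets, \citet{filrs}. We know of no earlier proof of asymptotic optimality among all protocols with a dynamic mempool and unobserved blocks.

A third strand reduces duplicates by design. \citet{prism} split orders into colors, \citet{he} analyze the capacity wasted by an assignment of orders to miners, and \citet{mir} rotate buckets of orders among leaders. The rotation in Theorem~\ref{thm:frontier} belongs to this family; what we add is a matching lower bound over all protocols. \citet{tips} let miners send fast signals about their blocks. For such a system, our latency is that of the fastest signal.

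Section~\ref{sec:model} gives the model and the mechanism, and Section~\ref{sec:solution} proves the main theorem. Section~\ref{sec:discuss} states the results on waiting and discusses the base fee. Section~\ref{sec:conclusion} concludes. The appendices contain the remaining proofs.

\section{Framework}\label{sec:model}

\subsection{The Model}

Time is continuous, and its unit is the smallest network latency.

\begin{define}\leavevmode
\begin{itemize}
\item \textbf{Miners} form a continuum divided into $g$ regions. Region $r$ has a share $\pi_r>0$ of the mining power, with $\sum_r\pi_r=1$.
\item \textbf{Blocks} are the points $(t,r,\omega)$ of a Poisson process with intensity $\lambda\pi_r\,dt\,d\omega$. Here $t\ge0$ is the mining time, and $\omega\in[0,1]$ is the miner's identity and private randomness. A block holds at most $k$ orders. The capacity per unit of time is $C=\lambda k$.
\item \textbf{Trader} $i\in\{1,\dots,n\}$ has one order, which reaches region $r$ at time $s_{ir}\in[0,\infty]$. It is executed at the mining time $T_i$ of the earliest block containing it, with $T_i=\infty$ if there is none.
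\item \textbf{The value} of execution at time $t$ is $V_i(t)\in[0,1]$. The function $V_i$ is non-increasing and vanishes for $t\ge H$, where the horizon $H$ is a positive integer.
\item \textbf{The type} $\theta_i$ consists of $V_i$ and the times $s_{ir}$. Types are private and are drawn independently from arbitrary distributions on finite sets. They are independent of the mining process.
\end{itemize}
\end{define}

\begin{assum}[Network latency]\label{as:latency}
A miner in region $r$ at time $t$ sees the block $(t',r',\omega')$ exactly when $t'+d(r',r)\le t$. She has no information about other blocks. The latencies satisfy $d(r',r)\ge1$, also when $r'=r$, and obey the triangle inequality.
\end{assum}

\begin{assum}[Blocks and fees]\label{as:fees}
Every order uses one unit of capacity. Miners publish blocks at once and earn no extractable value. There is no collusion. The ledger can verify the region of a block and the epoch, defined below, in which it was mined.
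\end{assum}

The network of \citet{lqc} is the case $g=1$, $d=1$. Our parameter $\lambda$ is then the same as theirs.

\subsection{Strategy Space}

We first define the benchmark, in which incentives play no role.

\begin{define}[Protocol]
A \emph{protocol} is a measurable rule that fills each potential block $(t,r,\omega)$ with at most $k$ orders that have reached $r$ by time $t$. The choice may depend on $(t,r,\omega)$, on the blocks seen there, and on a \emph{seed}. The seed is independent of the mining process. It contains the types of all traders, including future ones, and any shared randomness.
\end{define}

The \emph{exposure} of an order in a time interval and a region is the intensity measure of the potential blocks there that contain it. Suppose that the packaging rule on this interval and region is determined by the seed and by blocks outside it. Given those data, the number of copies is Poisson with mean equal to the exposure.

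\begin{define}[Epoch mechanism]
Fix positive integers $L$ and $1/\delta$, and put $m=LH-1$. Epoch $f\in\{1,\dots,m\}$ is the interval $[f/L,(f+1)/L)$. A \emph{market} is a pair $a=(f,r)$ of an epoch and a region. Write
\[
(f',r')\prec(f,r)\quad\text{if}\quad f-f'\ge L\,d(r',r)+1 .
\]
\begin{itemize}
\item Trader $i$ attaches to her order a \emph{schedule} of gas prices $b_{ia}\in\{0,\delta,2\delta,\dots,1\}$. Market $(f,r)$ is \emph{open} to her if $s_{ir}\le f/L$. Her price must be zero in the other markets.
\item Order $i$ is \emph{valid} in $a$ if $b_{ia}>0$ and no block of any market $a'\prec a$ contains it. Blocks of $a$ may contain only valid orders. Blocks outside all markets are empty.
\item If exactly one block of $a$ contains order $i$, then trader $i$ pays $b_{ia}$ to its miner. Otherwise she pays nothing in $a$.
\end{itemize}
\end{define}

When market $a$ starts, its miners have seen all blocks of the markets $a'\prec a$. They therefore know which orders are valid. No fee is burned or subsidized. An order may be charged in several markets if its trader bids in markets that cannot see each other.

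By the triangle inequality, $\prec$ is a strict partial order. Call a set $A$ of markets \emph{closed} if $a\in A$ and $a'\prec a$ imply $a'\in A$. Two examples are $P_a=\{a':a'\prec a\}$ and the set $A_f$ of markets in epochs at most $f$. For a vector $x$ indexed by markets, write $x(A)=\sum_{a\in A}x_a$.

\subsection{Utility}

A miner mines at most once, so she maximizes the expected fees of her block. A trader chooses her schedule knowing only her own type and the distributions of the others. She maximizes the expectation of $V_i(T_i)$ minus her fees. Welfare is $\E\sum_iV_i(T_i)$, which is the sum of the traders' utilities and the miners' revenue.

\section{Model solution}\label{sec:solution}

The miners of one market cannot see each other's blocks, and their fees depend only on that market. They therefore play a simultaneous game.

\begin{define}[Equilibrium]
A strategy profile is an \emph{equilibrium} if two conditions hold. In every market and after every history, the miners play a Nash equilibrium of that market's game, symmetric or not. Given this play, the traders' randomized schedules form a Bayesian Nash equilibrium.
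\end{define}

\begin{theorem}[Main theorem]\label{thm:main}
Suppose that Assumptions~\ref{as:latency} and~\ref{as:fees} hold. Fix the network $(g,\pi,d)$, the horizon $H$ and $\varepsilon\in(0,1)$. Choose
\[
L\ge(2H+2)/\varepsilon,\qquad \delta\le\varepsilon/(4gLH).
\]
The epoch mechanism always has an equilibrium. For each $\beta>0$ there is $\lambda_0$ with the following property. If $\lambda\ge\lambda_0$, $k\ge1$, and there are $n\le\beta C$ traders with independent types, then every equilibrium and every protocol satisfy
\begin{equation}\label{eq:main}
\E\sum_iV_i\big(T_i^{\mathrm{eq}}\big)\ \ge\ \E\sum_iV_i\big(T_i^{\mathrm{protocol}}+\varepsilon\big)-\varepsilon(n+C).
\end{equation}
\end{theorem}

Neither the mechanism nor $\lambda_0$ depends on $k$ or on the type distributions. The shift by $\varepsilon$ allows hard deadlines. For Lipschitz value functions it can be absorbed into the additive error.

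The proof has three parts. Section~\ref{sec:prices} shows that each market sells exposure at a predictable price. Section~\ref{sec:plans} bounds the welfare of any protocol in terms of fixed exposure plans at given prices. Section~\ref{sec:bids} shows that a trader can buy her best plan.

\subsection{Mapping Gas Prices to Exposure}\label{sec:prices}

Fix a market $a=(f,r)$ and the history before it. Let $\mu=\lambda\pi_r/L$ be its expected number of blocks, and let $b_i$ be the gas prices of its valid orders. With $\ln^+=\max\{\ln,0\}$, define
\[
x_i(w)=\min\{\mu,\ln^+(b_i/w)\},\qquad x_i(0)=\mu,\qquad
w_a=\min\Big\{w\ge0:\sum_ix_i(w)\le k\mu\Big\}.
\]
Note that $w_a\le1$. The formula below is the equilibrium of \citet{lqc}. We include the proof because we need it for all equilibria.

\begin{lemma}[One market]\label{lem:stage}
The miners' game has a Nash equilibrium, and in every one the exposure of order $i$ is $x_i(w_a)$. The expected revenue is at least $k\mu w_a$. For any fixed set of valid orders, the number of them that are packaged has variance at most $\mu k^2$.
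\end{lemma}

\begin{proof}
The feasible exposure vectors form the polytope $X=\{x:0\le x_i\le\mu,\ \sum_ix_i\le k\mu\}$, because $X/\mu$ is the convex hull of the indicator vectors of blocks. At exposure $x$, a miner earns $c_i(x)=b_ie^{-x_i}$ in expectation by including $i$. Hence a profile is an equilibrium exactly when its exposure $x$ maximizes $c(x)\cdot x'$ over $x'\in X$.

Let $x^*=x(w_a)$. Then $c_i(x^*)\ge w_a$ if $x_i^*>0$, and $c_i(x^*)\le w_a$ if $x_i^*<\mu$. Also $\sum_ix_i^*=k\mu$ if $w_a>0$. So $x^*$ is an equilibrium, and its revenue $c(x^*)\cdot x^*$ is at least $k\mu w_a$. For any equilibrium $x$, adding the two optimality conditions gives $(c(x)-c(x^*))\cdot(x-x^*)\ge0$. Each $c_i$ is strictly decreasing, so $x=x^*$.

Let $x_{ij}$ be the expected number of blocks containing both $i$ and $j$. The events that $i$ and $j$ are missed have covariance $e^{-(x_i+x_j-x_{ij})}(1-e^{-x_{ij}})\le x_{ij}$. The variance bound follows from $\sum_{i,j}x_{ij}\le\mu k^2$.
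\end{proof}

\begin{lemma}[Predictable prices]\label{lem:limit}
Fix the network, $H$, $L$, $\delta$ and $\beta$. Take a sequence of instances with $\lambda\to\infty$ and $n\le\beta C$, and an equilibrium of each. Along a subsequence there are constants $\bar w_a\in[0,1]$ with the following properties.
\begin{enumerate}
\item[(a)] For each market, $w_a\to\bar w_a$ in probability.
\item[(b)] Suppose that one trader switches to a schedule $b$. Put $\bar x_a=\ln^+(b_a/\bar w_a)$, read as $0$ if $b_a=0$ and as $\infty$ if $\bar w_a=0<b_a$. Her order has no copy in a closed set $A$ with probability $e^{-\bar x(A)}+o(1)$. Her expected fee in $a$ is $\bar w_a\bar x_ae^{-\bar x(P_a)}+o(1)$, where $0\cdot\infty=0$.
\end{enumerate}
The errors in (b) are uniform over traders, types and schedules.
\end{lemma}

\begin{proof}
There are finitely many schedules. Pass to a subsequence along which the expected number of traders using each schedule, divided by $C$, converges. By independence each count has variance at most $n=o(C^2)$. Thus the counts divided by $C$ converge in probability.

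Process the markets in order of epoch. The \emph{record} of an order consists of its schedule and the set of processed markets that contain it. We show by induction that the number of orders with each record, divided by $C$, converges in probability to a constant.

Let $a=(f,r)$ be the next market. Records determine validity, so the number of valid orders with gas price $b$, divided by $C$, has a constant limit $\nu_b$. Since $\mu\to\infty$, for each $w>0$ we have
\[
\frac1C\sum_ix_i(w)\to\sum_b\nu_b\ln^+(b/w)\quad\text{in probability},\qquad\text{while}\quad\frac{k\mu}{C}=\frac{\pi_r}{L}.
\]
If every $\nu_b$ is zero, then $w_a\to\bar w_a=0$. Otherwise the limit function decreases strictly from $\infty$ until it reaches zero. Then $w_a$ converges to the unique point $\bar w_a$ at which this function equals $\pi_r/L$.

Given the past, a valid order with gas price $b$ is missed with probability $\max\{e^{-\mu},\min\{1,w_a/b\}\}$. This converges in probability to $\min\{1,\bar w_a/b\}$. By Lemma~\ref{lem:stage}, the new record counts have conditional variance at most $\mu k^2=o(C^2)$. This completes the induction and proves (a).

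The limits depend only on the limiting schedule counts. They do not change if, in each instance, we condition on the type of any one trader and replace her schedule. If her order has no copy in the markets of $A$ processed so far, it is valid in the next market $a\in A$, provided that $b_a>0$. Multiplying the limiting conditional probabilities gives $e^{-\bar x(A)}$.

Given validity and exposure $x$, her expected fee in $a$ is $b_axe^{-x}$. This is a continuous function of $e^{-x}\in[0,1]$, so it converges in probability to $\bar w_a\bar x_a$. Taking $A=P_a$ gives the fee formula. Uniformity follows because the argument applies to every sequence of traders and types, and there are finitely many schedules.
\end{proof}

\subsection{Mapping Protocols to Fixed Plans}\label{sec:plans}

For a type $\theta$ with value function $V$, put $u_f=V((f+1)/L)$ and $\Delta_f=u_f-u_{f+1}\ge0$. Note that $u_{m+1}=0$. A \emph{plan} is a vector $x\ge0$ supported on the markets open to this type. Given positive prices $q_a$, define
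\[
\Pi_\theta(x)=\sum_{f=1}^m\Delta_f\big(1-e^{-x(A_f)}\big)-\sum_aq_ax_ae^{-x(P_a)},
\qquad \Phi_\theta(q)=\sup_x\Pi_\theta(x).
\]
The first sum is the expected value of the order. The second charges for exposure until a copy is seen.

\begin{lemma}[Bound on all protocols]\label{lem:dual}
For every protocol and all positive prices $q$,
\[
\E\sum_iV_i(T_i+\varepsilon)\le\sum_i\E\,\Phi_{\theta_i}(q)+\frac CL\sum_{a=(f,r)}\pi_rq_a .
\]
\end{lemma}

\begin{proof}
We read the protocol on a slightly faster clock. The \emph{cell} $(f,r)$ is region $r$ during the interval $[\frac{f-1}{L+2},\frac f{L+2})$. If a miner in cell $(f,r)$ sees a block in cell $(f',r')$, then
\[
f-f'>(L+2)\,d(r',r)-1\ge L\,d(r',r)+1 .
\]
Hence $(f',r')\prec(f,r)$.

Fix an order $i$, and let $\xi_a$ be its exposure in cell $a$. Let $\mathcal F(A)$ be generated by the seed and the Poisson points in the cells of $A$. We have just shown that $\xi_a$ is $\mathcal F(P_a)$-measurable. Define the bounded variables
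\[
Z_a=e^{\xi_a}\,\mathbf 1[\text{cell $a$ has no copy of $i$}].
\]
List the cells in any order compatible with $\prec$. Given the seed and the earlier cells, the number of copies in $a$ is Poisson with mean $\xi_a$, so $Z_a$ has conditional mean one. Therefore $\prod_aZ_a$ is the density of a probability measure, under which the seed keeps its law. Write $\tilde\E$ for expectation under this measure.

Any closed set $A$ can be listed first. It follows that every $\mathcal F(A)$-measurable $G\ge0$ satisfies
\begin{equation}\label{eq:tilt}
\tilde\E\big[Ge^{-\xi(A)}\big]=\E\Big[Ge^{-\xi(A)}\prod_{a\in A}Z_a\Big]=\E\big[G\,\mathbf 1[\text{no copy of $i$ in the cells of $A$}]\big].
\end{equation}
Let $F$ be the least $f$ such that some cell $(f,r)$ has a copy, with $F=m+1$ if there is none. Then $u_F=\sum_f\Delta_f\mathbf 1[F\le f]$. Apply \eqref{eq:tilt} with $(A,G)=(A_f,\Delta_f)$ and with $(A,G)=(P_a,\xi_a)$. This gives
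\[
\E u_F=\tilde\E\sum_f\Delta_f\big(1-e^{-\xi(A_f)}\big),\qquad \E\xi_a\ge\tilde\E\big[\xi_ae^{-\xi(P_a)}\big].
\]
The vector $\xi$ is a plan, because $\xi_{(f,r)}>0$ requires $s_{ir}\le f/(L+2)\le f/L$. Thus
\begin{equation}\label{eq:one}
\E u_F-\sum_aq_a\E\xi_a\le\tilde\E\,\Pi_{\theta_i}(\xi)\le\E\,\Phi_{\theta_i}(q).
\end{equation}
Next, $T_i\ge\frac{F-1}{L+2}$ and $\frac{F+1}L-\frac{F-1}{L+2}\le\frac{2+2H}L\le\varepsilon$. Hence $V_i(T_i+\varepsilon)\le u_F$. Finally, the exposures of all orders in cell $(f,r)$ add up to at most $C\pi_r/L$. Summing \eqref{eq:one} over $i$ proves the lemma.
\end{proof}

\subsection{Finding the Gas Prices of an Optimal Plan}\label{sec:bids}

Exposure $x_a$ at price $q_a$ calls for the gas price $q_ae^{x_a}$. We must check that this bid is allowed.

\begin{lemma}[Optimal plans need only bounded bids]\label{lem:bid}
For positive prices $q$, the function $\Pi_\theta$ has a maximizer $x$. It satisfies $q_ae^{x_a}\le1$ whenever $x_a>0$.
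\end{lemma}

\begin{proof}
We have $\Pi_\theta(0)=0$. If $\Pi_\theta(x)\ge0$, then $x_a\le e^{x(P_a)}/q_a$ for every $a$. By induction on the epoch, these plans form a bounded set. So a maximizer $x$ exists.

Let $a=(f,r)$ have $x_a>0$. Write $S_j=e^{-x(A_j)}$ and $R=\sum_{a'\succ a}q_{a'}x_{a'}e^{-x(P_{a'})}$. The first-order condition in $x_a$ is
\[
q_ae^{-x(P_a)}=\sum_{j\ge f}\Delta_jS_j+R.
\]
Obtain $x^0$ from $x$ by setting all coordinates $a'\succ a$ to zero, and put $S_j^0=e^{-x^0(A_j)}$. By transitivity, this leaves the cost terms of the other markets unchanged. Hence $\Pi_\theta(x)\ge\Pi_\theta(x^0)$ gives $R\le\sum_{j\ge f}\Delta_j(S_j^0-S_j)$. Since $S_j^0\le S_f^0=S_f$ for $j\ge f$, we conclude that
\[
q_ae^{-x(P_a)}\le\sum_{j\ge f}\Delta_jS_j^0\le u_fS_f\le e^{-x(P_a)-x_a}.\qedhere
\]
\end{proof}

\begin{example}
Suppose that a trader can use only one market, where her value is $u$ and the price is $q<u$. She maximizes $u(1-e^{-x})-qx$, so $x=\ln(u/q)$. Her gas price $qe^x$ is her true value. If she instead paid her bid $b$ whenever she was executed, she would maximize $(u-b)(1-q/b)$ and bid $\sqrt{uq}$. Waiving the fee on duplicates removes this distortion.
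\end{example}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For each market and each list of valid bids, fix an equilibrium from Lemma~\ref{lem:stage}. The traders then face a finite Bayesian game, which has an equilibrium.

Suppose that \eqref{eq:main} fails along a sequence of instances with $\lambda\to\infty$. Take the subsequence and prices $\bar w$ of Lemma~\ref{lem:limit}, and set $q_a=\bar w_a+\delta$. For a trader of type $\theta$, let $x$ be the maximizer from Lemma~\ref{lem:bid}. She may deviate as follows. If $x_a=0$, she bids $b_a=0$. Otherwise she bids $q_ae^{x_a}$, rounded up to a multiple of $\delta$. This schedule is allowed by Lemma~\ref{lem:bid}.

Her limiting exposures satisfy $\bar x_a\ge x_a$. When $x_a>0$ and $\bar w_a>0$, the inequality $\ln t\le t-1$ gives
\[
\bar w_a\bar x_a=\bar w_ax_a+\bar w_a\ln\frac{b_ae^{-x_a}}{\bar w_a}\le\bar w_ax_a+b_ae^{-x_a}-\bar w_a\le q_ax_a+2\delta .
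\]
In the other cases $\bar w_a\bar x_a=0$. Execution in epoch $f$ is worth at least $u_f$, and there are $gm$ markets. By Lemma~\ref{lem:limit}(b), the deviation therefore earns at least $\Phi_\theta(q)-2\delta gm-o(1)$. Her equilibrium utility is no smaller.

By Lemmas~\ref{lem:stage} and~\ref{lem:limit}(a), the expected revenue is at least $\frac CL\sum_a\pi_r\bar w_a-o(C)$. Adding utilities and revenue, we find that equilibrium welfare is at least
\[
\sum_i\E\,\Phi_{\theta_i}(q)+\frac CL\sum_a\pi_rq_a-\delta HC-2\delta gmn-o(n+C).
\]
Now apply Lemma~\ref{lem:dual}. Since $\delta H\le\varepsilon/4$ and $2\delta gm\le\varepsilon/2$, inequality \eqref{eq:main} holds far enough along the subsequence. This is a contradiction.
\end{proof}

\section{Discussions}\label{sec:discuss}

\subsection{Applications and Extensions}

We now measure the cost of latency under steady demand. Take one region with $d=1$ and an infinite horizon. Orders arrive as a Poisson process of rate $\rho C$, where $0<\rho<1$, and order $i$ arrives at time $s_i$. A protocol's seed contains all arrival times. Let $Q(t)$ count the orders that have arrived but are not yet executed. The mean wait is
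\[
W=\limsup_{H\to\infty}\frac1{\rho CH}\,\E\int_0^HQ(t)\,dt .
\]
The function $(1+W)\ln(1+1/W)$ decreases from $\infty$ to $1$. Let $W^*(\rho)$ be the unique solution of
\[
\rho\,(1+W^*)\ln(1+1/W^*)=1 .
\]
Expanding the logarithm shows that $(1-\rho)W^*(\rho)\to1/2$ as $\rho\to1$.

The \emph{rotation protocol} uses epochs of length $1/L$ with $L=\lceil\lambda^{1/3}\rceil$. An order is offered in the first epoch after its arrival, and then in every $(L+1)$-th epoch until it is executed. If $N$ orders are on offer, each miner takes $\min\{k,N\}$ of them uniformly at random. By Lemma~\ref{lem:stage}, this is equilibrium play for the miners under the epoch fee rule when all traders bid one common price in those epochs.

\begin{theorem}[Throughput and waiting]\label{thm:frontier}
Consider one region with Poisson orders.
\begin{enumerate}
\item[(a)] For all $\lambda$, $k$ and $\rho$, every protocol has $W\ge W^*(\rho)$.
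\item[(b)] For each $\rho_0\in(0,1)$ there are $c$ and $\lambda_1$ such that the rotation protocol has $W\le(1+c\lambda^{-1/3})W^*(\rho)$ for all $\lambda\ge\lambda_1$, all $k$, and all $\rho\in[\rho_0,1)$.
\end{enumerate}
\end{theorem}

\begin{example}
A mean wait of one latency allows a load of at most $1/(2\ln2)\approx0.72$. Loads of $0.9$ and $0.99$ require mean waits of about $4.2$ and $49$ latencies. Larger or more frequent blocks cannot beat these bounds.
\end{example}

Now consider the \emph{earliest-block rule}. Order $i$ has one gas price $v_i>0$, paid to the earliest block that contains it. This price may be any function of the seed and of the blocks visible at time $s_i$, so strategic bidding is covered. The public history consists of the submitted orders, their gas prices and the visible blocks. A block may not repeat an order from a visible block. A miner's strategy is a function of the public history and of $(t,\omega)$. In an equilibrium, almost every miner maximizes her expected fees.

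\begin{theorem}[Paying the earliest block doubles the wait in heavy traffic]\label{thm:two}
Consider one region with Poisson orders, and fix $\lambda\ge1$ and $k$. Under the earliest-block rule, the miners have an equilibrium.
\begin{enumerate}
\item[(a)] For each $\varepsilon>0$ there is $\rho_1<1$ such that, for all $\rho\in(\rho_1,1)$ and all gas prices, every equilibrium has $W\ge(1-\varepsilon)/(1-\rho)$.
\item[(b)] If all gas prices are equal, every equilibrium has $W\le(1+1/\lambda)/(\rho(1-\rho))$.
\end{enumerate}
\end{theorem}

Thus, as $\rho\to1$, the earliest-block rule is slower than rotation by a factor of at least $2-O(\lambda^{-1/3})$. Part (b) shows that the constant $2$ cannot be raised.

The intuition is as follows. Rotation gives an order exposure $x$ and then waits for the whole outcome. It uses $x/(1-e^{-x})\approx1+x/2$ copies. A miner who is paid for being first does not wait. As soon as part of an attempt is seen to have failed, miners replace that part. Exposure $x$ is then always outstanding, and about $1+x$ copies are used for the same wait. Appendix~\ref{app:two} makes this rigorous for arbitrary gas prices.

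\subsection{Base Fee}

The threshold $w_a$ is a base fee for each epoch and region, although the ledger never computes it. Orders that bid at most $w_a$ are not packaged. An order with exposure $0<x_i<\mu$ pays $b_ixe^{-x}$ at $x=x_i$ in expectation, which equals $w_ax_i$. It thus pays the base fee for each expected copy.

As an illustration, take a constant base fee $w$ and a trader with waiting cost $c$ per latency. Ignore the length of an epoch. If she buys exposure $x$ once per latency, her expected cost is
\[
\frac{wx}{1-e^{-x}}+\frac{c}{e^x-1}.
\]
This is least when $e^x-1-x=c/w$. The corresponding gas price is $we^x=w(1+x)+c$, which is about $w+\sqrt{2cw}$ when $c/w$ is small.

\section{Conclusion}\label{sec:conclusion}

With unpredictable miners, latency imposes a trade-off between throughput and waiting that no packaging protocol can avoid. In heavy traffic, paying the earliest block loses a further factor of about two. Charging an order only when it is included once in an epoch and region gives, in a large market, nearly the best welfare that the network allows.

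The main theorem has limits. It concerns a fixed horizon, and our proof gives no explicit value for $\lambda_0$. It does not cover traders who watch the mempool and revise their bids. It also excludes collusion. As \citet{saraf} note, a trader could ask a miner to duplicate her order so that she avoids the fee. Whether full efficiency survives these behaviors, or the loss of verifiable epochs and regions, remains open.

\appendix

\section{Proof of Theorem~\ref{thm:frontier}}

\paragraph{Part (a).}
We may assume that $W<\infty$. Fix $W'>W$ and an integer $J>W'$. For a large $H$, consider the orders with $s_i\le H$, and put
\[
\alpha_j=\frac1{\rho CH}\,\E\,\#\{i:T_i\ge s_i+j\},\qquad B=\sum_{j=1}^J\alpha_j .
\]
Then $\alpha_0=1$. Also $B\le(\rho CH)^{-1}\E\int_0^{H+J}Q\,dt\le W'$ for large $H$. In particular $\alpha_J\le W'/J$.

Let $\xi_{ij}$ be the exposure of order $i$ during $[s_i+j-1,s_i+j)$. It is determined by the seed and the blocks mined before this interval. Given these data, the interval has no copy with probability $e^{-\xi_{ij}}$. Define
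\[
\kappa_j=\frac1{\rho CH}\,\E\sum_i\xi_{ij}\mathbf 1[T_i\ge s_i+j-1].
\]
Jensen's inequality gives $\alpha_j\ge\alpha_{j-1}\exp(-\kappa_j/\alpha_{j-1})$. The total exposure before time $H+J$ is at most $C(H+J)$. By the log-sum inequality,
\[
\frac{H+J}{\rho H}\ge\sum_{j=1}^J\kappa_j\ge\sum_{j=1}^J\alpha_{j-1}\ln\frac{\alpha_{j-1}}{\alpha_j}\ge(B+1-\alpha_J)\ln\Big(1+\frac{1-\alpha_J}B\Big).
\]
The right side is decreasing in both $B$ and $\alpha_J$, so we may replace them by $W'$ and $W'/J$. Let $H\to\infty$ and then $J\to\infty$. We obtain $1/\rho\ge(1+W')\ln(1+1/W')$, that is, $W'\ge W^*$. Since $W'>W$ was arbitrary, $W\ge W^*$.

\paragraph{Part (b).}
Put $\mu=\lambda/L$, $K=k\mu$ and $x=\ln(1+1/W^*)$. Then
\[
\rho x=1-e^{-x}=1/(1+W^*),\qquad\text{so}\quad x\le1/\rho_0 .
\]
Take $\lambda$ large enough that $\mu\ge1/\rho_0$. Then $N^*=K/x$ is at least $k$.

Fix a residue class of epochs modulo $L+1$. The outcome of each epoch in this class is visible when the next one starts. The number of orders on offer is a Markov chain $N'=N-D+Y$. Here $D$ counts executions, and $Y$ is an independent Poisson variable with mean $\rho K$. We have
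\[
\E[D\mid N]=h(N):=N\big(1-e^{-\min\{\mu,K/N\}}\big).
\]
The function $h$ is increasing and $1$-Lipschitz, and $h(N^*)=\rho K$. Hence $(h(N)-\rho K)^2\le(N-N^*)(h(N)-\rho K)$. By Lemma~\ref{lem:stage}, $\mathrm{Var}(Y-D\mid N)\le\rho K+\mu k^2\le2K^2/\mu$. Therefore
\[
\E\big[(N'-N^*)^2\mid N\big]-(N-N^*)^2\le-(N-N^*)(h(N)-\rho K)+2K^2/\mu .
\]
Summing over epochs shows that the non-negative quantity $(N-N^*)(h(N)-\rho K)$ has long-run mean at most $2K^2/\mu$.

For $N\ge N^*$ and $y=K/N\le x$, we have $h'(N)=1-(1+y)e^{-y}\ge e^{-x}y^2/2$. Integrating gives $h(N)-\rho K\ge\frac12e^{-x}K^2(1/N^*-1/N)$. With $Z=(N/N^*-1)^+$, it follows that $Z^2/(1+Z)$ has long-run mean at most $\gamma=4e^x/\mu$. This function of $Z$ is convex and increasing, so $Z$ has long-run mean at most $\gamma+\sqrt\gamma$. The mean number of offers per order is thus at most
\[
(1+\gamma+\sqrt\gamma)\frac{N^*}{\rho K}=(1+\gamma+\sqrt\gamma)(1+W^*).
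\]
Consider an order that arrives by time $H$ and is offered $G$ times by time $H+1$. By time $H$ it has waited at most $2/L+(G-1)(1+1/L)$. Consequently
\[
W\le\frac2L+\Big(1+\frac1L\Big)\Big(W^*+(\gamma+\sqrt\gamma)(1+W^*)\Big).
\]
Both $1/L$ and $\sqrt\gamma$ are $O(\lambda^{-1/3})$, with constants depending only on $\rho_0$. Since $W^*\ge W^*(\rho_0)>0$, the claim follows. \qed

\section{Proof of Theorem~\ref{thm:two}}\label{app:two}

Call order $i$ \emph{live} during $[s_i,T_i+1)$. Only live orders can be packaged. Let $p_i(t)$ be the fraction of miners who would include $i$ at time $t$, and define
\[
y_i(t)=\lambda\int_{t-1}^tp_i(s)\,ds,\qquad z_i(t)=y_i(t)-\ln v_i .
\]
Both are determined by the public history. Given that history, a live order is still unexecuted with probability $e^{-y_i(t)}$. Its expected fee is therefore $e^{-z_i(t)}$. So a profile is an equilibrium exactly when, for almost every $t$, the $N(t)$ live orders satisfy
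\begin{equation}\label{eq:greedy}
\sum_ip_i(t)=\min\{k,N(t)\},\qquad\text{and}\qquad p_i(t)>0,\ z_j(t)<z_i(t)\ \Longrightarrow\ p_j(t)=1 .
\end{equation}
Define the \emph{loss rate} $\ell(t)=C-\lambda\sum_ip_i(t)e^{-y_i(t)}$. Then $C-\ell(t)$ is the expected execution rate given the public history, and
\begin{equation}\label{eq:loss}
\ell(t)\ge\lambda\sum_ip_i(t)\big(1-e^{-y_i(t)}\big).
\end{equation}

\paragraph{Existence.}
Consider an interval of length at most one on which the live set is fixed. Let $\psi(z)$ be minus the sum of the $\min\{k,N\}$ smallest coordinates of $z$. This function is convex, and \eqref{eq:greedy} reads $z'(t)+\lambda\,\partial\psi(z(t))\ni-\lambda p(t-1)$. The right side is bounded and already known. For a finite convex function and a square-integrable right side, such an inclusion has a unique absolutely continuous solution from each initial point \citep[Chapter~III]{brezis}. Join these solutions over successive intervals, and recover $p(t)$ from left derivatives. Realizing $p(t)$ by a lottery over blocks gives an equilibrium.

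\paragraph{Part (a).}
Let $\eta=1-\rho$. Below, $o(1)$ refers to $\eta\to0$ and depends only on $\lambda$ and $k$. We may assume that $W\le1/\eta$.

For an integer $j\ge1$, put $\Lambda_j=\int_j^{j+1}\ell\,dt$, and define $\Lambda_0$ in the same way. Let $\mathcal O_j$ be the set of orders live throughout $[j-1,j+1]$, and let $N_j=|\mathcal O_j|$. Let $M_j$ count the orders that become live or cease to be live in that interval.

Choose $j$ uniformly from $\{1,\dots,H-1\}$. Since $W<\infty$, we can let $H\to\infty$ through integers along which $\E Q(H)$ stays bounded. We have $\E\int_0^H\ell\,dt=\eta CH+\E Q(H)$. Each order in $\mathcal O_j$ is unexecuted throughout $[j-1,j]$, and each order becomes live and ceases to be live at most once. Up to terms that vanish as $H\to\infty$, it follows that
\begin{equation}\label{eq:means}
\E\Lambda_{j-1},\ \E\Lambda_j\le\eta C,\qquad\E N_j\le CW,\qquad\E M_j\le4C .
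\end{equation}
Call $j$ \emph{good} if $\Lambda_{j-1}+\Lambda_j\le\eta^{1/2}$, $M_j\le\eta^{-1/8}$ and $N_j\le\eta^{-2}$. By Markov's inequality, $j$ is good with probability $1-o(1)$. We will show that every good $j$ satisfies
\begin{equation}\label{eq:claim}
N_j\Lambda_j\ge(1-o(1))C^2 .
\end{equation}
Then the Cauchy--Schwarz inequality and \eqref{eq:means} give $\eta C\cdot CW\ge(1-o(1))C^2$, which is part (a).

Shift time so that $j=0$, and drop the index. The main task is to show that the $y_i$ barely rise during $[0,1]$.

\emph{Step 1: every order has small exposure.}
Suppose that an order has exposure $\xi$ in $[-1,0]$ or in $[0,1]$. At each moment, $y_i$ is at least the exposure since that interval began. By \eqref{eq:loss},
\[
\eta^{1/2}\ge\int_0^\xi(1-e^{-s})\,ds\ge\min\{\xi,1\}^2/3 .
\]
For small $\eta$ this gives $\xi\le\tau:=2\eta^{1/4}$. In particular $y_i\le2\tau$ on $[0,1]$. The total exposure in each of the two intervals is at least $C-\eta^{1/2}$. Put
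\[
J=2\tau(M+k)+\eta^{1/2}=O(\eta^{1/8}).
\]

\emph{Step 2: a common level.}
By Step 1, the orders of $\mathcal O$ receive positive total exposure in $[-1,0]$. Let $\zeta$ be the essential supremum of $z_i(t)$ over $i\in\mathcal O$ and $t\in[-1,0]$ with $p_i(t)>0$. Since $z_i$ can rise only while $p_i>0$, every $i\in\mathcal O$ satisfies
\begin{equation}\label{eq:cap}
y_i(0)>0\ \Longrightarrow\ z_i(0)\le\zeta .
\end{equation}
By \eqref{eq:greedy}, fewer than $k$ orders lie strictly below an order with $p_i>0$. Take times at which the supremum is approached, and let $t^*\in[-1,0]$ be a limit point of them. By continuity, fewer than $k$ orders of $\mathcal O$ have $z_i(t^*)<\zeta$. Remove these orders, and call the remaining set $\mathcal U$.

Let $\sigma(t)=\lambda\sum_{i\notin\mathcal U}p_i(t)$. By Step 1,
\begin{equation}\label{eq:mass}
\int_{-1}^1\sigma\,dt\le J,\qquad C-J\le\sum_{i\in\mathcal U}y_i(t)\le C\quad\text{for }t=0,1 .
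\end{equation}

\emph{Step 3: the net change is small.}
Fix a time at which \eqref{eq:greedy} holds. Let $A$ consist of the orders in $\mathcal U$ whose $z_i(t)$ lies below some threshold. If all of them have $p_i(t)=1$, then $z_i'=\lambda(p_i(t)-p_i(t-1))\ge0$ on $A$. Otherwise the blocks are full and $p_i(t)=0$ on $\mathcal U\setminus A$, so $\lambda\sum_Ap_i(t)=C-\sigma(t)$. In both cases
\begin{equation}\label{eq:lower}
\sum_{i\in A}z_i'(t)\ge-\sigma(t).
\end{equation}
The sum $\sum_{\mathcal U}(\zeta-z_i(t))^+$ is zero at $t^*$. By \eqref{eq:lower}, it is at most $J$ at $t=1$. Together with \eqref{eq:cap}, this gives $\sum_{\mathcal U}(y_i(0)-y_i(1))^+\le J$. Then \eqref{eq:mass} yields
\begin{equation}\label{eq:net}
\sum_{i\in\mathcal U}(z_i(1)-z_i(0))^+\le2J .
\end{equation}

\emph{Step 4: the total upward variation is small.}
Let $S_l(t)$ be the sum of the $l$ smallest values $z_i(t)$ over $i\in\mathcal U$, and put $D_l=S_l'+\sigma$. For almost every $t$, tied coordinates have equal derivatives. So $S_l'$ is affine in $l$ across each group of ties, and \eqref{eq:lower} gives $D_l\ge0$ for every $l$. By \eqref{eq:mass} and \eqref{eq:net}, $\int_0^1D_l\,dt\le3J$.

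We claim that, for almost every $t$,
\begin{equation}\label{eq:rank}
\sum_{i\in\mathcal U}(z_i')^+\le8k\sum_l\frac{D_l}l .
\end{equation}
Rank the orders by $z_i$. If no derivative is positive, there is nothing to prove. Otherwise let $R$ be the last rank with a positive derivative. That order has $p_i>0$. By \eqref{eq:greedy}, the number $l_0$ of orders strictly below it is less than $k$, and each of them has $p_i=1$ and $z_i'\ge0$. The ranks $l_0+1,\dots,R$ are tied and share one derivative. Hence the left side of \eqref{eq:rank} equals $S_R'$.

If $R\le2k$, then $S_R'\le2kD_R/R$. If $R>2k$, then each $l\in[3R/4,R]$ satisfies $l-l_0\ge(R-l_0)/2$, so $D_l\ge S_l'\ge S_R'/2$. There are at least $R/4$ such integers, which gives $\sum_lD_l/l\ge S_R'/8$. This proves \eqref{eq:rank}.

Put $\Gamma_i=\int_0^1(z_i')^+dt$. Integrating \eqref{eq:rank} and using $N\le\eta^{-2}$, we obtain
\[
\Gamma:=\sum_{i\in\mathcal U}\Gamma_i\le24kJ(1+\ln N)=o(1).
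\]

\emph{Step 5: the loss.}
Order $i\in\mathcal U$ has exposure $y_i(1)$ in $[0,1]$, and $y_i(t)\ge y_i(1)-\Gamma_i$ throughout that interval. Also $1-e^{-y}\ge(1-\tau)y$ for $0\le y\le2\tau$. By \eqref{eq:loss}, the Cauchy--Schwarz inequality and \eqref{eq:mass},
\[
\Lambda\ge(1-\tau)\sum_{i\in\mathcal U}\big((y_i(1)-\Gamma_i)^+\big)^2\ge(1-\tau)\frac{(C-J-\Gamma)^2}N .
\]
This is \eqref{eq:claim}.

\paragraph{Part (b).}
With equal gas prices, miners take the live orders with the smallest $y_i$. Since $\sum_iy_i\le C$, the mean of the $k$ smallest is at most $C/N(t)$ when $N(t)\ge k$. In that case $\ell(t)\le\lambda\sum_ip_iy_i\le C^2/N(t)$. When $N(t)<k$, we have $N(t)\ell(t)\le kC\le C^2$. So $N(t)\ell(t)\le C^2$ in both cases.

Let $\chi(t)\le C$ be the actual execution intensity, that is, $\lambda\sum_ip_i(t)$ summed over unexecuted orders. The count $N(t)$ is public, and $Q(t)\le N(t)$. Hence
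\[
\E[Q(C-\chi)]\le\E[N(C-\chi)]=\E[N\ell]\le C^2 .
\]
An arrival raises $Q$ by one, and a block lowers it by at most $k$. Therefore
\[
\frac d{dt}\E Q^2\le\rho C(2\E Q+1)-2\E[Q\chi]+\lambda k^2\le-2(1-\rho)C\,\E Q+2C^2+(k+1)C .
\]
Integrating from $Q(0)=0$ shows that the time average of $\E Q$ is at most $(C+k)/(1-\rho)$. Dividing by $\rho C$ proves part (b). \qed

\end{document}
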